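# Pure Exploration over Infinitely Many Classifiers with Shared Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations are needed to find, in an infinite pool of classifiers, one whose accuracy is within $\epsilon$ of the top $\alpha$ fraction. When every evaluation uses a fresh example, this is an infinitely-armed bandit problem and its cost is of order $1/(\alpha\epsilon^2)$. We allow examples to be reused and still charge for each (classifier, example) pair. Up to logarithmic factors, we (1) show that, for every nontrivial class of classifiers, reuse multiplies the optimal cost by a factor between $\rho^{5/2}$ and $\rho$, where $\rho$ is determined by the entropy of the class's evaluation tables; (2) attain the upper bound with an algorithm that is correct without any assumption on the classifiers; (3) obtain the optimal rates for linear classifiers in dimension $d$ and for decision stumps on $p$ features, namely $\sqrt d/(\alpha\epsilon)+d/\epsilon^2$ and $1/(\alpha\epsilon)+p/\epsilon^2$, each capped at the bandit rate; and (4) prove that the bandit rate can be improved exactly when the VC dimension is finite.

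## 1. Introduction

We analyze the problem of selecting a good classifier from a very large pool with few evaluations. An evaluation runs one classifier on one labelled example and reports whether the prediction is right. The same problem arises in the selection of language models and prompts, where each evaluation is expensive.

Aziz, Anderton, Kaufmann and Aslam (2018) introduced their $(\alpha,\epsilon,\delta)$ framework for infinitely-armed bandits with this problem as its motivation, and described efficient classifier selection as unsolved. In their model a classifier is an arm and a pull tests it on a fresh example. The goal is to return, with probability $1-\delta$, an arm within $\epsilon$ of the top $\alpha$ fraction. Their lower bound and the algorithm of Gong and Sellke (2023) show that this takes about $\log(1/\delta)/(\alpha\epsilon^2)$ pulls in the worst case. In effect, $1/\alpha$ classifiers must each be tested on $1/\epsilon^2$ examples.

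This settles the bandit problem, but not the problem that motivated it. Classifiers can be tested on the same examples, and the resulting table of successes and failures is usually far from arbitrary. Racing methods and recent matrix completion methods exploit this. We ask how much can be gained, and which property of the classifiers decides it.

The answer depends on the number of possible tables. Suppose that $n\approx1/\alpha$ classifiers from the class can produce $2^{S(n,m)}$ different tables on $m$ examples. Let $m^*$ be the least $m$ with $S(n,m)\le\epsilon^2nm^2$, and put $\rho=\epsilon^2m^*$. We prove that the minimax number $T$ of evaluations satisfies

$$
\frac{\rho^{5/2}}{\alpha\epsilon^2}\ \lesssim\ T\ \lesssim\ \frac{\rho}{\alpha\epsilon^2}=\frac{m^*}{\alpha}
\tag{1}
$$

for every nontrivial class, up to powers of $\log\frac1{\alpha\epsilon}$. Sharing examples therefore gives a polynomial saving if and only if $\rho$ is polynomially small.

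The upper bound is tight for linear classifiers and for decision stumps, the running example of Aziz et al. For a fixed number of features, the product $\frac1\alpha\cdot\frac1{\epsilon^2}$ becomes the sum $\frac1{\alpha\epsilon}+\frac1{\epsilon^2}$. The algorithm achieves this without seeing the parameters of the classifiers or the features of the examples.

The upper bound completes the table on a nested sequence of samples, accurately on the small samples and coarsely on the large ones. The lower bound shows that a fast selection algorithm forces each row of a random table to have small entropy given the other rows.

Section 2 defines the model and discusses earlier work. Section 3 proves the lower bound. Section 4 presents the algorithm, and Section 4.4 compares the bounds for specific classes. Auxiliary proofs are in the appendix.

## 2. Pure Exploration with Shared Examples

### 2.1 Setup, Assumptions, and Notation

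Let $(\mathcal W,M)$ be a probability space of arms and $(\mathcal X,P)$ a probability space of examples. A *model* is an unknown measurable function $f:\mathcal W\times\mathcal X\to\{0,1\}$, where $f(w,x)=1$ means that $w$ is right on $x$. The mean of an arm is $\mu(w)=\int f(w,x)\,dP(x)$. The *reservoir distribution* has CDF $G(\theta)=M(\mu\le\theta)$.

We take both spaces to be $[0,1]$ with Lebesgue measure, so $w$ and $x$ are only names. Our algorithms just sample from $M$ and $P$, and apply to any spaces.

**Tables.** Let $\mathcal C$ be a class of $\pm1$-valued classifiers on some domain. A *table* of $\mathcal C$ is a matrix

$$A_{ij}=\mathbb 1\{h_i(z_j)=y_j\},$$

where $h_i\in\mathcal C$ and the $(z_j,y_j)$ are arbitrary labelled points, with repetitions allowed. The set of tables is closed under permuting, deleting and duplicating rows or columns. It is also closed under complementing a column.

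A model is *of class $\mathcal C$* if every finite matrix $(f(w_i,x_j))$ is a table of $\mathcal C$. This covers every distribution over $\mathcal C$ and every distribution of labelled data. No classifier is assumed to be accurate.

**Assumption 1.** $\mathcal C$ contains two classifiers that agree at one point and disagree at another.

This is the meaning of "nontrivial", and we assume it throughout. It implies that every binary matrix with at most two distinct rows is a table.

**Entropy.** Let $S(k,m)$ be the base-2 logarithm of the number of $k\times m$ tables. The *critical sample size* is

$$m^*(k,\epsilon)=\min\{m\ge1:\ S(k,m)\le\epsilon^2km^2\}.$$

**Lemma 1.**

(a) $\max(k,m)\le S(k,m)\le km$. Hence $\max\{1/\epsilon,\,1/(k\epsilon^2)\}\le m^*(k,\epsilon)\le\lceil1/\epsilon^2\rceil$.

(b) $S(k,m)/m$ is nonincreasing in $m$, and $S(k,m)/k$ is nonincreasing in $k$.

(c) $m^*(k,\epsilon)$ is nonincreasing in $k$, and $m^*(k,\epsilon/8)\le64\,m^*(k,\epsilon)$.

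*Proof.* Repeating an arbitrary row, or an arbitrary column, gives a table. This proves (a). By Han's inequality, the entropy of $m+1$ random variables is at most $1/m$ times the sum of the entropies of their $m$-element subsets. Applied to the columns of a uniform table, this gives $S(k,m+1)\le\frac{m+1}mS(k,m)$. The argument for rows is the same, which proves (b). Part (c) follows from (b), using $S(k,64m)\le64S(k,m)$. ∎

**Notation.** Unless stated otherwise, $\alpha\le1/4$, $\epsilon\le1/16$, $\delta\le1/2$, and

$$n=\Big\lfloor\frac1{2\alpha}\Big\rfloor,\qquad m^*=m^*(n,\epsilon),\qquad\rho=\epsilon^2m^*\in[\epsilon,2],\qquad\lambda=\ln\frac1{\alpha\epsilon}.$$

Entropies $H$ and $\log$ are in base 2. The letters $c,C$ denote positive absolute constants that may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide absolute constants and fixed powers of $\lambda$.

### 2.2 Objective and Generic Algorithm

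At each step an algorithm chooses a pair $(w,x)$, using its past observations and private randomness, and observes $f(w,x)$. After $\tau$ evaluations it stops and returns an arm $\hat w$. Let

$$\theta_\alpha=\inf\{\theta:G(\theta)\ge1-\alpha\}.$$

Following Aziz et al., the algorithm is *$(\alpha,\epsilon,\delta)$-correct* on a model if $\mu(\hat w)\ge\theta_\alpha-\epsilon$ with probability at least $1-\delta$. The minimax cost is

$$T(\mathcal C,\alpha,\epsilon)=\inf_{\mathcal A}\ \sup_{f\text{ of class }\mathcal C}\ \mathbb E[\tau],$$

where $\mathcal A$ ranges over algorithms that are $(\alpha,\epsilon,1/10)$-correct on all models of class $\mathcal C$. Thus our lower bounds allow the algorithm to rely on the class. Our algorithms are correct on every model, and only their cost depends on the class.

A $k\times m$ table defines a model of class $\mathcal C$ by cutting $[0,1]^2$ into $k\times m$ equal cells. If $k\le n$, each row has measure greater than $\alpha$. A correct answer is then a row whose average is within $\epsilon$ of the largest row average. This is what we mean by running an algorithm on a table.

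### 2.3 Related Work

Quantile objectives for infinitely many arms were introduced by Roy Chaudhuri and Kalyanakrishnan (2017) and by Aziz et al. (2018). Gong and Sellke (2023) reduced the dependence on $\delta$ from $\log^2\frac1\delta$ to $\log\frac1\delta$, and we use their idea in Lemma 9. These papers treat pulls as independent. In that model the class is irrelevant, because the thresholds $f(w,x)=\mathbb 1\{x\le\mu(w)\}$ already realize every Bernoulli reservoir.

Comparing models on common examples goes back at least to racing (Maron and Moore, 1993; Moore and Lee, 1994). Saad, Blanchard and Verzelen (2023) give guarantees for finitely many arms in terms of the variances of pairwise differences. Section 4.4 shows that our bound can be polynomially smaller.

Zhou et al. (2024) combine a bandit algorithm with low-rank completion of the score matrix. Tolochinsky, Tenzer and Romano (2026) make such predictions statistically valid, and Fisch et al. (2026) use matrix completion to build control variates. Using a completed table to reduce variance is thus an existing idea. To our knowledge, the multilevel use of completion, the resulting minimax rates, and a converse for arbitrary classes are new. Anand, van den Brand and McCarty (2025) use bounded VC dimension to speed up matrix–vector products, but they preprocess the whole matrix.

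Our algorithm draws on three classical techniques:

- multilevel Monte Carlo (Heinrich, 2001; Giles, 2008);
- repeated halving of a sample (Matoušek, Welzl and Wernisch, 1993);
- majority-vote prediction checked by random tests (Littlestone, 1988; Angluin, 1988; for matrices, see Goldman, Rivest and Schapire, 1993).

Our lower bound uses the rectangle method developed for the Gap-Hamming problem (Chakrabarti and Regev, 2012; Vidick, 2012; Sherstov, 2012). Lemma 4 follows Vidick's covariance approach, in a form that applies to distributions of any entropy.

## 3. Lower Bound

### 3.1 Sample complexity lower bound

**Theorem 2.** For every class $\mathcal C$ satisfying Assumption 1,

$$T(\mathcal C,\alpha,\epsilon)\ \ge\ \frac{c}{\lambda^{8}}\cdot\frac{\rho^{5/2}}{\alpha\epsilon^2}.$$

We also need the following more elementary bounds, proved in Appendix A.

**Lemma 3.**

(a) Let $2\le k\le n$, $4\epsilon\le r\le1/4$ and $m=\lceil6r\epsilon^{-2}\ln(200k)\rceil$. If every $k\times m$ binary matrix with at most $3rm$ ones per row is a table, then $T\ge ckr/\epsilon^2$.

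(b) For every class, $T\ge c\,(n/\epsilon+1/\epsilon^2)$.

Part (a) uses tables with independent entries. A general class need not contain such tables. Its entries may depend on one another in any way, and a few entries of one row may reveal the average of another. To prove Theorem 2, we therefore study one row conditionally on all the others.

### 3.2 Proof of Theorem 2

The proof rests on the following fact, proved in Appendix B. A random vector of large entropy has large variance in all but an exponentially small fraction of directions.

**Lemma 4.** There are absolute constants $c_0,C_0>0$ with the following property. Let $a$ be a random vector in $\{\pm1\}^m$, $m\ge2$, with covariance matrix $\Sigma$. Let $j\ge1$ be an integer. For $y$ uniform on $\{\pm1\}^m$, with probability at least $1-2e^{-c_0j}$,

$$H(a)\le C_0\,(j+y^\top\Sigma y)\log m.$$

Fix an algorithm $\mathcal A$ that is $(\alpha,\epsilon,1/10)$-correct on $\mathcal C$, with worst-case expected cost $t<\infty$. Fix an integer $m$ with $1/\epsilon\le m\le1/\epsilon^2$.

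In this section we write rows as vectors in $\{\pm1\}^m$. Given $y\in\{\pm1\}^m$, complementing the columns where $y_j=-1$ turns a table into another table. In the new table, row $a$ has average

$$\mu_y(a)=\frac12+\frac{\langle y,a\rangle}{2m}.$$

Note that $\mu_{-y}=1-\mu_y$.

**The experiment.** Take a table with rows $a_1,\dots,a_k$, where $k\le n$, and put $R=\lceil\log_{10}(7/\epsilon^3)\rceil$.

1. Draw $y$ uniformly from $\{\pm1\}^m$.
2. For $u=0,\dots,\lfloor1/\epsilon\rfloor$, let *window* $u$ consist of the rows with $\mu_y(a_i)\in[u\epsilon,(u+1)\epsilon)$, in their original order.
3. On each nonempty window, run $\mathcal A$ $R$ times with signs $y$ and $R$ times with signs $-y$.

Every window, sign and repetition has its own independent seed. Write $\omega$ for the collection of seeds. The *charge* $\tau_i$ of row $i$ is $m$ if some run returns that row. Otherwise it is the number of distinct entries of the row that are read.

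Each run contributes at most $t+m$ to the expected total charge. The number of nonempty windows is at most $2+\max_i|\langle y,a_i\rangle|/(\epsilon m)$, and

$$\mathbb E\max_i|\langle y,a_i\rangle|\le\sqrt{2m\ln(2k)}.$$

Since $\epsilon\sqrt m\le1$ and $R\le C\lambda$, every table satisfies

$$\sum_{i=1}^k\mathbb E[\tau_i]\le C\lambda^{3/2}\,\frac{t+m}{\epsilon\sqrt m}.\tag{2}$$

We next show that an unpredictable row must receive a large charge.

**Lemma 5.** Fix all rows except row $i$. Draw row $i$, independently of $(y,\omega)$, from a law $\nu$ under which the matrix is always a table. If $\nu(a)\le2^{-v}$ for all $a$, then

$$v\le C\lambda^2\big(\mathbb E[\tau_i]+\epsilon^2m^2\big).$$

*Proof.* We choose a small constant $c_1\le1$ and then a large constant $C_1$. We may assume $v\ge C_1\lambda^2\epsilon^2m^2$, which implies $v\ge C_1\lambda^2$. Put $q=\lfloor c_1v/\lambda^2\rfloor$. Since $v\le m$, we have $q<m$.

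It suffices to prove $\mathbb P(\tau_i\le q)<1/2$, because then $\mathbb E[\tau_i]\ge(q+1)/2\ge c_1v/(2\lambda^2)$. Suppose instead that $\mathbb P(\tau_i\le q)\ge1/2$.

*Step 1: large subcubes have large variance.* Call a subcube $Q\subseteq\{\pm1\}^m$ *large* if it fixes at most $q$ coordinates and $\nu(Q)\ge2^{-v/2}$. There are at most $(2m+1)^q$ large subcubes. For each of them, $\nu(\cdot\mid Q)$ has entropy at least $v/2$.

Apply Lemma 4 to these conditional laws with $j=\lfloor v/(4C_0\log m)\rfloor$. We have $j\ge cv/\lambda$, whereas $q\ln(2m+1)\le Cc_1v/\lambda$. For $c_1$ small and $C_1$ large, the total failure probability is therefore at most

$$2(2m+1)^qe^{-c_0j}\le1/10.$$

Call $y$ *good* if no failure occurs. For good $y$ and every large $Q$,

$$\operatorname{Var}_\nu(\mu_y(a)\mid Q)\ \ge\ \frac{v}{16C_0m^2\log m}\ \ge\ 5\epsilon^2,\tag{3}$$

again for $C_1$ large.

*Step 2: the algorithm tests membership in a window.* Fix $y,\omega$ and a window $u$. Define a test $V_u$ of a vector $a$ as follows. Place $a$, as row $i$, among the other rows of window $u$, whatever the value of $\mu_y(a)$. Perform the $2R$ runs for that window. Accept if all the runs stop, they read at most $q$ distinct entries of $a$ in total, and none returns row $i$.

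The test is a decision tree of depth at most $q$ in the entries of $a$. Its acceptance set is a disjoint union of at most $2^q$ subcubes, each fixing at most $q$ coordinates. If $\tau_i\le q$ in the experiment, then the test of the true window accepts.

Say that $a$ is *far from $u$* if $\mu_y(a)\notin[(u-1)\epsilon,(u+2)\epsilon]$. In that case row $i$ is the only correct answer under one of the sign vectors $y,-y$. Hence, for $a$ in the support of $\nu$ and far from $u$, the test accepts with probability at most $10^{-R}$ over $\omega$. There are at most $2/\epsilon$ windows, so

$$\Phi:=\mathbb E_{y,\omega}\sum_u\nu\{a:\ V_u\text{ accepts }a,\ a\text{ is far from }u\}\ \le\ \frac2\epsilon\,10^{-R}\ \le\ \frac27\epsilon^2.\tag{4}$$

*Step 3: contradiction.* For any $y,\omega$, the accepting subcubes that are not large have total mass at most $(2/\epsilon)2^{q-v/2}\le1/10$. Thus, with probability at least $\frac12-\frac1{10}-\frac1{10}=\frac3{10}$, the vector $y$ is good and $a$ lies in a large accepting subcube of some test.

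Let $y$ be good and let $Q$ be a large accepting subcube of $V_u$. By (3),

$$5\epsilon^2\le\mathbb E_\nu\big[(\mu_y(a)-u\epsilon)^2\mid Q\big]\le4\epsilon^2+\nu(a\text{ is far from }u\mid Q).$$

So at least an $\epsilon^2$ fraction of the mass of $Q$ is far from $u$. Summing over the pairs $(u,Q)$ and averaging over $(y,\omega)$ gives $\Phi\ge\frac3{10}\epsilon^2$. This contradicts (4). ∎

We now add up the contributions of the rows.

**Lemma 6.** There is an absolute constant $C_2$ such that, for $1/\epsilon\le m\le1/\epsilon^2$,

$$S(n,m)\le C_2\lambda^{9/2}\,\frac{t+m}{\epsilon\sqrt m}+C_2\lambda^2n\epsilon^2m^2.$$

*Proof.* Let $a_1,\dots,a_n$ be the rows of a uniformly random $n\times m$ table. Put $h_k=H(a_k\mid a_1,\dots,a_{k-1})$, so that $S(n,m)=\sum_{k\le n}h_k$.

Fix $k$ and run the experiment on the first $k$ rows. For $i\le k$, let $a_{-i}$ denote the other $k-1$ rows. By exchangeability, $H(a_i\mid a_{-i})=h_k$. Define

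$$\ell=\lfloor-\log\mathbb P(a_i\mid a_{-i})\rfloor\in\{0,\dots,nm\},\qquad v=\ell+\log\mathbb P(\ell\mid a_{-i}).$$

Given $(a_{-i},\ell)$, every value of $a_i$ has probability at most $2^{-v}$. Moreover,

$$\mathbb E[v]\ge h_k-1-H(\ell)\ge h_k-C\lambda.$$

Apply Lemma 5 conditionally on $(a_{-i},\ell)$ and average. Since $\epsilon m\ge1$, we get $h_k\le C\lambda^2(\mathbb E[\tau_i]+\epsilon^2m^2)$. Averaging over $i\le k$ and using (2),

$$h_k\le\frac{C\lambda^{7/2}}k\cdot\frac{t+m}{\epsilon\sqrt m}+C\lambda^2\epsilon^2m^2.$$

Summing over $k\le n$ proves the lemma. ∎

**End of the proof of Theorem 2.** Put $\kappa=\lceil2C_2\lambda^2\rceil$. If $m^*-1<2\kappa/\epsilon$, then $\rho^{5/2}\le C\rho\le C\lambda^2\epsilon$, and Lemma 3(b) gives the theorem.

Otherwise take $m=\lfloor(m^*-1)/\kappa\rfloor$. Then $1/\epsilon\le m\le1/\epsilon^2$ and $m\ge m^*/(4\kappa)$. By Lemma 1(b) and the minimality of $m^*$,

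$$\frac{S(n,m)}m\ge\frac{S(n,m^*-1)}{m^*-1}>\epsilon^2n(m^*-1)\ge2C_2\lambda^2\epsilon^2nm.$$

Lemma 6 now gives $t+m\ge\lambda^{-5/2}n\epsilon^3m^{5/2}$. By Lemma 3(b), $m\le1/\epsilon^2\le Ct$. Therefore

$$t\ge c\lambda^{-15/2}\,n\epsilon^3(m^*)^{5/2}=c\lambda^{-15/2}\,\frac{n\rho^{5/2}}{\epsilon^2}.$$

Since $n\ge1/(4\alpha)$, the theorem follows. ∎

## 4. Algorithm and Upper Bound

### 4.1 The algorithm

The algorithm takes a *prior* $\pi$. For every $k$ and $m$, this is a distribution of full support on binary $k\times m$ matrices. Write $K(A)=-\log\pi(A)$.

For a class $\mathcal C$, we use the equal mixture of the uniform distribution on its tables and the uniform distribution on all matrices. Then $K(A)\le S(k,m)+1$ for every table $A$.

The first routine reconstructs each row of an unknown $k\times m$ matrix $A$, up to a fraction $\eta\le1$ of errors. It stores what it reads, so no entry is paid for twice.

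> **Algorithm 1: Complete$(A,\eta,\gamma)$.**
>
> Put $s=\lceil\eta^{-1}\ln(2km/\gamma)\rceil$. For $i=1,\dots,k$, repeat the following test until it passes.
>
> 1. Predict each entry of row $i$ by a $\pi$-weighted majority vote among the matrices consistent with all entries read so far.
> 2. Read row $i$ of $A$ at $s$ independent uniform positions.
> 3. The test passes if all these entries agree with the prediction. In that case, store the prediction as row $i$ of $B$.
>
> Return $B$.

The second routine estimates the means of $k$ arms. For a list $X$ of examples and a row $b$ indexed by them, write $\operatorname{av}_X(b)$ for the average of $b$ over $X$.

> **Algorithm 2: Estimate$(w_1,\dots,w_k;\epsilon,\gamma)$.**
>
> Let $J\ge2$ be the least integer with $2^J/J\ge6\epsilon^{-2}\ln(4k/\gamma)$. Draw a list $X_J$ of $N=2^J$ independent examples. For $j=J,\dots,1$:
>
> 1. Let $A^j$ be the matrix of $f$ on the $k$ arms and the $m_j=2^j$ examples of $X_j$. Compute $B^j=\text{Complete}(A^j,\ m_j/N,\ \gamma/(2J))$.
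> 2. Split $X_j$ into consecutive pairs. Form $X_{j-1}$ by keeping one example from each pair, using fresh fair coins.
>
> Evaluate all $k$ arms on the single example $x_0$ of $X_0$. Return
>
> $$\hat\mu_i=f(w_i,x_0)+\sum_{j=1}^J\Big(\operatorname{av}_{X_j}(B^j_i)-\operatorname{av}_{X_{j-1}}(B^j_i)\Big),\qquad i=1,\dots,k.$$

The tolerated error rate $m_j/N$ grows with the sample, and is constant at the largest levels. This is harmless because $B^j$ is used only to estimate the effect of one random halving, in which its errors largely cancel.

The *base algorithm* draws $\lceil3/\alpha\rceil$ arms from $M$, calls Estimate with accuracy $\epsilon/8$ and $\gamma=1/20$, and returns the arm with the largest estimate. The final algorithm, *Multilevel Completion*, raises the confidence of the base algorithm using Lemma 9 below.

### 4.2 $(\alpha,\epsilon,\delta)$-Correctness

Nothing in this subsection assumes that the model belongs to a class.

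**Lemma 7.** For every $A$, with probability at least $1-\gamma$, each row of the output of Complete differs from the corresponding row of $A$ in at most $\eta m$ positions. The routine always reads at most $\min\{km,\ (k+K(A))s\}$ entries.

*Proof.* A failed test reveals an entry on which the majority was wrong. This entry had not been read before, and the total weight of the consistent matrices falls by at least half. That weight is always at least $\pi(A)$. So there are at most $\min\{km,K(A)\}$ failed tests, and exactly $k$ passed tests. This gives the cost bound.

Given the past, a prediction with more than $\eta m$ errors passes with probability at most $(1-\eta)^s\le\gamma/(2km)$. There are at most $2km$ tests, so a union bound finishes the proof. ∎

**Lemma 8.** Let $\epsilon,\gamma\le1/2$. For every model and all arms $w_1,\dots,w_k$, Estimate satisfies $\max_i|\hat\mu_i-\mu(w_i)|\le\epsilon$ with probability at least $1-\gamma$.

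*Proof.* Fix $i$ and put $e^j=B^j_i-A^j_i$. If each $B^j$ were replaced by $A^j$, the definition of $\hat\mu_i$ would telescope to $\operatorname{av}_{X_J}(A^J_i)$. Hence

$$\hat\mu_i-\mu(w_i)=\big(\operatorname{av}_{X_J}(A^J_i)-\mu(w_i)\big)+\sum_{j=1}^J\xi_j,$$

where

$$\xi_j=\operatorname{av}_{X_j}(e^j)-\operatorname{av}_{X_{j-1}}(e^j)=\frac1{m_j}\sum_{\text{pairs }(x,x')}\sigma_{x,x'}\,(e^j_x-e^j_{x'}).$$

The $\sigma_{x,x'}$ are independent fair signs, drawn after $B^j$ is computed.

Let $\xi_j'=\xi_j\,\mathbb 1\{\|e^j\|_2^2\le m_j^2/N\}$. The indicator is determined before the signs are drawn, and $\sum(e^j_x-e^j_{x'})^2\le2\|e^j\|_2^2$. Given the past, $\xi'_j$ is therefore centered and sub-Gaussian with variance proxy $2/N$. The sampling error of $X_J$ has proxy $1/(4N)$.

The sampling error plus $\sum_j\xi'_j$ thus has proxy at most $3J/N$. Its absolute value exceeds $\epsilon$ with probability at most

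$$2\exp\big(-N\epsilon^2/(6J)\big)\le\gamma/(2k).$$

By Lemma 7, with probability at least $1-\gamma/2$, we have $\xi'_j=\xi_j$ for all rows and levels. A union bound finishes the proof. ∎

Since $M(\mu\ge\theta_\alpha)\ge\alpha$, the base algorithm draws an arm of mean at least $\theta_\alpha$, except with probability at most $e^{-3}<1/20$. By Lemma 8, it is $(\alpha,\epsilon/4,1/10)$-correct on every model.

The next lemma adapts the two-stage method of Gong and Sellke (2023). It is proved in Appendix C.

**Lemma 9.** Any algorithm can be converted into another with the following property. On each model where the first is $(\alpha,\epsilon/4,1/10)$-correct with expected cost $t_0$, the second is $(\alpha,\epsilon,\delta)$-correct with expected cost at most $C(t_0+\epsilon^{-2})\log(1/\delta)$.

### 4.3 Sample Complexity of Multilevel Completion

**Theorem 10.** Multilevel Completion is $(\alpha,\epsilon,\delta)$-correct on every model. With the prior of a class $\mathcal C$, it satisfies, on every model of that class,

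$$\mathbb E[\tau]\ \le\ C\lambda^4\,\frac{\rho}{\alpha\epsilon^2}\,\log\frac1\delta.$$

*Proof.* Correctness was shown above. Consider a call to Estimate with parameters $k$ and $\epsilon,\gamma\le1/2$, and put $L=\ln(k/(\epsilon\gamma))$. Then $J\le CL$ and $N\le CL^2/\epsilon^2$. At level $j$, each test reads $s\le CLN/m_j$ entries. By Lemma 7, the cost of the call is at most

$$k+\sum_{j=1}^J\min\Big\{km_j,\ \frac{CL^3\,(k+K(A^j))}{\epsilon^2m_j}\Big\}.\tag{5}$$

For a model of class $\mathcal C$, Lemma 1(a) gives $k+K(A^j)\le3S(k,m_j)$. If $m_j\le m^*(k,\epsilon)$, we use the first term of the minimum. Otherwise we use the second term, with

$$\frac{S(k,m_j)}{m_j}\le\epsilon^2k\,m^*(k,\epsilon),$$

which follows from Lemma 1(b). Thus the call always costs at most

$$CL^4\,k\,m^*(k,\epsilon).\tag{6}$$

The base algorithm uses $k=\lceil3/\alpha\rceil\ge n$ arms and accuracy $\epsilon/8$. By Lemma 1(c), its cost is at most $C\lambda^4m^*/\alpha$. Finally, $\epsilon^{-2}\le nm^*$ by Lemma 1(a), so Lemma 9 gives the result. ∎

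Theorems 2 and 10 together prove (1).

### 4.4 Comparison and Discussion

**Specific classes.** The following theorem is proved in Appendix D. Its hidden factors do not depend on $d$ or $p$.

**Theorem 11.**

(a) For linear classifiers on $\mathbb R^d$,

$$T=\tilde\Theta\Big(\min\Big\{\frac1{\alpha\epsilon^2},\ \frac{\sqrt d}{\alpha\epsilon}+\frac d{\epsilon^2}\Big\}\Big).$$

(b) For decision stumps on $p$ real features,

$$T=\tilde\Theta\Big(\frac1{\alpha\epsilon}+\frac{\min\{p,1/\alpha\}}{\epsilon^2}\Big).$$

(c) For any class of finite VC dimension $d$,

$$T=\tilde O\Big(\frac{\min\{\epsilon+\alpha^{1/d},\ \alpha+\epsilon^{2^{-d}}\}}{\alpha\epsilon^2}\Big).$$

(d) For any class of infinite VC dimension, $T=\Theta(1/(\alpha\epsilon^2))$.

By (c) and (d), $\alpha\epsilon^2T$ tends to zero along $\alpha=\epsilon\to0$ if and only if the VC dimension is finite. Part (c) also gives $T=\tilde O(1/\epsilon^2)$ when $\epsilon\le\alpha^{2^d}$. In this regime, selection costs the same as estimating the accuracy of one classifier, up to powers of $\lambda$.

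**Dependence on the reservoir.** The bounds of Aziz et al. are, for Bernoulli arms with means bounded away from 0 and 1, sums of inverse squared gaps. For linear classifiers and stumps, sharing examples replaces the squares by first powers, at the price of one additive term. The proof is in Appendix E.

**Corollary 12.** Suppose that $S(k,m)\le(ak+bm)\log(2km)$ for all $k,m$, where $a,b\ge1$. There is an algorithm that draws $\lceil\alpha^{-1}\ln(2/\delta)\rceil$ arms $w_i$ and is $(\alpha,\epsilon,\delta)$-correct on every model. On models of class $\mathcal C$, with probability at least $1-\delta$,

$$\tau\le\operatorname{polylog}\Big(\frac1{\alpha\epsilon\delta}\Big)\cdot\Big(\sum_i\frac{\sqrt a}{\max\{\epsilon,\ \theta_\alpha-\mu(w_i)\}}+\frac b{\epsilon^2}\Big).$$

One can take $a=b=Cd$ for linear classifiers, and $a=C$, $b=Cp$ for stumps.

**Pairwise comparisons.** Our saving does not require any two classifiers to be similar. Take $n$ unit vectors in dimension $O(\log n)$ with pairwise inner products at most $1/2$. Use Gaussian inputs, with labels so noisy that all accuracies lie within $\epsilon$ of $1/2$. Any two of these linear classifiers disagree with probability at least $1/3$, so every pairwise difference has constant variance. Bounds based on those variances, such as that of Saad et al. (2023), are of order at least $n/\epsilon^2$. Ours is $\tilde O(n/\epsilon+1/\epsilon^2)$.

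**Unknown or approximate classes.** Mixing the priors of a countable list of classes, with weights $1/(i(i+1))$, adds at most $2\log(i+1)$ to $K$ for the $i$th class. Hence $d$ and $p$ need not be known.

The prior can also allow exceptions. Draw a uniform table, draw $e$ uniformly from $\{0,\dots,km\}$, and flip a uniform set of $e$ entries. A matrix at Hamming distance $e$ from a table then has

$$K\le S(k,m)+(e+1)\log(km+1).$$

Each $X_j$ is an i.i.d. sample, independent of the arms. So if $f$ differs from a model of class $\mathcal C$ on a set of measure $\eta$, taking expectations in (5) gives cost $\tilde O\big((\rho+\eta)/(\alpha\epsilon^2)\big)\log(1/\delta)$.

**Computation.** Our bounds count evaluations. The majority vote may take exponential time. It can be replaced by any predictor that agrees with the entries already read. Correctness is unaffected, and $K(A^j)$ in (5) is replaced by the number of tests that the predictor fails.

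## 5. Conclusion

The entropy of a class's evaluation tables determines, up to a fixed power and logarithmic factors, how much shared examples reduce the cost of selecting a classifier. For linear classifiers and decision stumps, it gives the optimal rate up to logarithmic factors. The saving requires no assumption on the reservoir, and the algorithm remains correct when the class is misspecified.

Two questions remain open. We do not know the best exponent in Theorem 2: it lies between $1$ and $5/2$. We also do not know whether the rate for linear classifiers can be attained in time polynomial in $d$, $1/\alpha$ and $1/\epsilon$.

## Appendix A. Proof of Lemma 3

**(a)** We use a change of measure in the style of Mannor and Tsitsiklis (2004). Under $\mathbb P_0$, the entries of a $k\times m$ matrix are independent Bernoulli$(r)$ variables. Under $\mathbb P_i$, row $i$ has parameter $r+4\epsilon\le2r$ instead.

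Under each law, Chernoff's inequality shows that all row averages are within $\epsilon$ of their parameters, except with probability at most

$$2k\,e^{-m\epsilon^2/(6r)}\le0.01.$$

When this holds, the matrix is a table, and under $\mathbb P_i$ the only correct answer is row $i$.

Take a correct algorithm with worst-case expected cost $t$, and halt it if it would exceed $100t$ evaluations. Let $E_i$ be the event that it finishes and returns a row other than $i$. Then $\mathbb P_i(E_i)\le0.11$.

Under $\mathbb P_0$, it finishes with probability at least $0.98$. At most one row is returned with probability greater than $1/2$. So at least $k/2$ rows satisfy $\mathbb P_0(E_i)\ge0.48$. For one of these rows, the expected number of distinct entries read under $\mathbb P_0$ is at most $200t/k$.

Let $\mathrm{kl}$ denote the Bernoulli relative entropy in nats. Pinsker's inequality and the chain rule give

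$$2(0.37)^2\le\frac{200t}k\,\mathrm{kl}(r,r+4\epsilon)\le\frac{200t}k\cdot\frac{32\epsilon^2}r.$$

Hence $t\ge ckr/\epsilon^2$.

**(b)** Part (a) with $k=2$ and $r=1/4$ gives $T\ge c/\epsilon^2$.

Next let $m=\lfloor1/(2\epsilon)\rfloor$, and take an $n\times m$ matrix with a single one at a uniformly random position. It has two distinct rows, so it is a table. Only the row containing the one is correct.

An algorithm with expected cost $t$ returns that row within $10t$ evaluations with probability at least $0.8$. Compare its run with the run in which every answer is zero. The two coincide until the one is read. So the same probability is at most $10t/(nm)+1/n$. Since $n\ge2$, we get $t\ge0.03\,nm\ge cn/\epsilon$. ∎

## Appendix B. Proof of Lemma 4

If $j\ge m$, the claim follows from $H(a)\le m$. Otherwise let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $\Sigma$, with orthonormal eigenvectors $e_1,\dots,e_m$. Put $\Gamma=\sum_{l>j}\sigma_l$.

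**Entropy is controlled by $\Gamma$.** Write $[\cdot]$ for rounding to the nearest integer, and define

$$\hat a=\mathbb Ea+\sum_{l\le j}\big[\langle e_l,a-\mathbb Ea\rangle\big]\,e_l.$$

Since $\|a-\mathbb Ea\|_2\le2\sqrt m$, the vector $\hat a$ takes at most $(4\sqrt m+2)^j$ values. Also $\mathbb E\|a-\hat a\|_2^2\le\Gamma+j/4$.

Let $F$ be the set of coordinates where $a$ differs from the sign of $\hat a$, with $\operatorname{sign}(0)=-1$. Then $|F|\le\|a-\hat a\|_2^2$, and the pair $(\hat a,F)$ determines $a$. Describing $F$ by its size and its elements gives

$$H(a)\le j\log(4\sqrt m+2)+\log(m+1)+(\Gamma+j/4)\log m\le C(j+\Gamma)\log m.\tag{7}$$

**Most directions have variance at least $\Gamma/2$.** This is trivial if $\Gamma=0$. Otherwise put

$$\Sigma'=\sum_l\min(\sigma_l,\sigma_j)\,e_le_l^\top.$$

Then $0\preceq\Sigma'\preceq\Sigma$, and

$$\operatorname{tr}\Sigma'=j\|\Sigma'\|+\Gamma,\qquad\|\Sigma'\|_F^2\le\|\Sigma'\|\operatorname{tr}\Sigma',$$

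where $\|\cdot\|$ is the operator norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that, for uniform signs $y$ and $x>0$,

$$\mathbb P\big(|y^\top\Sigma'y-\operatorname{tr}\Sigma'|>x\big)\le2\exp\Big(-c\min\Big\{\frac{x^2}{\|\Sigma'\|_F^2},\ \frac x{\|\Sigma'\|}\Big\}\Big).$$

For $x=\operatorname{tr}\Sigma'/2$, the minimum is at least $j/4$. So with probability at least $1-2e^{-c_0j}$, we have $y^\top\Sigma y\ge y^\top\Sigma'y\ge\Gamma/2$. Substituting in (7) proves the lemma. ∎

## Appendix C. Proof of Lemma 9

Let $U$ be an odd integer of order $\log(1/\delta)$, with a large enough constant.

**First stage.** A trial runs the given algorithm and estimates the mean of its output from $C/\epsilon^2$ fresh examples. The estimate $Y$ is within $\epsilon/8$ of that mean with probability at least $9/10$. Hence

$$\mathbb P(Y\ge\theta_\alpha-3\epsilon/8)\ge4/5.$$

Choose $y_0$ with $\mathbb P(Y\le y_0)\ge3/4$ and $\mathbb P(Y\ge y_0)\ge1/4$. Perform $U$ independent trials, and let $\hat\theta$ be the median estimate. By Hoeffding's inequality, the event

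$$\mathcal E=\{\theta_\alpha-3\epsilon/8\le\hat\theta\le y_0\}$$

has probability at least $1-\delta/4$.

**Second stage.** Make up to $U$ attempts. Each runs the given algorithm and estimates the mean of its output to within $\epsilon/8$, with failure probability at most $\delta/(4U)$. Return the first arm whose estimate is at least $\hat\theta-\epsilon/4$. If there is none, return any arm.

**Correctness.** Suppose that $\mathcal E$ holds and all second-stage estimates are accurate. Then an accepted arm has mean at least $\theta_\alpha-3\epsilon/4$.

A fresh output has mean at least $y_0-\epsilon/8$ with probability at least $\frac14-\frac1{10}$. On $\mathcal E$, each attempt is therefore accepted with probability at least $1/10$. All attempts fail with probability at most $0.9^U\le\delta/4$. The total error probability is at most $3\delta/4$.

**Cost.** The first stage has expected cost $U(t_0+C/\epsilon^2)$. The expected number of attempts is at most $10+U\delta/4\le C$. Each has expected cost at most $t_0+C\epsilon^{-2}\log(U/\delta)$. ∎

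## Appendix D. Proof of Theorem 11

We use the following consequence of the definition of $m^*$ and Lemma 1(a). If $S(k,m)\le ak+bm$ for all $m\le\lceil\epsilon^{-2}\rceil$, where $a\ge1$, then

$$k\,m^*(k,\epsilon)\le C\min\Big\{\frac k{\epsilon^2},\ \frac{k\sqrt a}\epsilon+\frac b{\epsilon^2}\Big\}.\tag{8}$$

Indeed, $ak+bm\le\epsilon^2km^2$ as soon as $m\ge\sqrt{2a}/\epsilon$ and $m\ge2b/(k\epsilon^2)$.

### Linear classifiers

The classifier with weights $\beta\in\mathbb R^d$ predicts $+1$ at $z$ exactly when $\langle\beta,z\rangle>0$. A $k\times m$ table is determined by $m$ labels and the signs of $km$ quadratic polynomials in $d(k+m)$ variables.

By Warren's theorem (Warren, 1968; see Alon, 1995, for the version allowing zeros), $N$ real polynomials of degree at most $D$ in $V\le N$ variables have at most $(8eDN/V)^V$ sign patterns. When $V>N$, we use $S\le km$ instead. In both cases,

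$$S(k,m)\le Cd(k+m)\log(2km).$$

The upper bound follows from (8) and Theorem 10.

For the lower bound, every binary matrix with at most $d$ rows is a table: use the coordinate vectors as weights. Lemma 3(a) with $r=1/4$ gives $T\ge c\min(d,n)/\epsilon^2$. For $d=1$, this bound follows from Lemma 3(b).

Next put $a=\lfloor(d-1)/2\rfloor$. Every binary matrix with at most $a$ ones per row is also a table. To see this, use the points $z_j=(1,j,\dots,j^{d-1})$, all labelled $+1$. For a row with support $I$, use as weights the coefficients of the polynomial

$$x\mapsto\frac12-\prod_{l\in I}(x-l)^2,$$

which is positive at an integer $j$ exactly when $j\in I$. Set

$$r=\min\Big\{\frac14,\ \epsilon\sqrt{\frac a{21\ln(200n)}}\Big\}.$$

If $r\ge4\epsilon$, apply Lemma 3(a) with $k=n$. There $m\le7r\epsilon^{-2}\ln(200n)$, so $3rm\le a$, and we obtain $T\ge cnr/\epsilon^2$. If $r<4\epsilon$, the same inequality follows from Lemma 3(b). Lemma 3(b) also covers $d\le2$, where $a=0$. In all cases,

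$$T\ge c\min\Big\{\frac n{\epsilon^2},\ \frac{n\sqrt d}{\epsilon\sqrt\lambda}\Big\}.$$

The two lower bounds together prove (a).

### Decision stumps

A stump compares one feature with a threshold, in either orientation. A table with $k$ rows uses at most $p'=\min(p,k)$ features, which we renumber from $1$ to $p'$. The table is determined by:

- the feature and orientation of each row, and the rank of its threshold among those on the same feature;
- for each column and feature, the number of thresholds below the feature's value;
- the labels.

Hence

$$S(k,m)\le k\log(2p'k)+p'm\log(k+1)+m\le C(k+p'm)\log(2k).$$

The upper bound follows from (8) and Theorem 10. Every binary matrix with at most $p$ rows is a table, using one feature per row. Lemma 3 gives the matching lower bound.

### Finite VC dimension

Haussler (1995) proved that a subset of $\{\pm1\}^m$ with VC dimension at most $d$ and pairwise Hamming distances at least $D\ge1$ has at most $e(d+1)(2em/D)^d$ elements. Since $(e(d+1))^{1/d}\le2e$, any $i\ge2$ rows of the prediction matrix $(h_l(z_j))$ include two at distance at most $30mi^{-1/d}$.

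We use the standard encoding of a matrix by differences between nearby rows. Remove one of the two close rows. Record both indices and the positions where the rows differ. Repeat until one row remains, then record that row and the labels. Since $\sum_{i\le n}i^{-1/d}\le n^{1-1/d}(1+\ln n)$, this gives

$$S(n,m)\le C\big(n+mn^{1-1/d}\big)\log^2(2nm).$$

By (8), $\rho=\tilde O(\epsilon+\alpha^{1/d})$.

The columns of the prediction matrix have VC dimension at most $d^*=2^{d+1}-1$ (Assouad, 1983). The same encoding, applied to columns, gives

$$S(n,m)\le C\big(m+nm^{1-1/d^*}\big)\log^2(2nm).$$

Comparing each term with $\epsilon^2nm^2/2$ yields

$$m^*=\tilde O\Big(\frac1{n\epsilon^2}+\epsilon^{-2d^*/(d^*+1)}\Big).$$

Equivalently, $\rho=\tilde O(\alpha+\epsilon^{2^{-d}})$. Theorem 10 now proves (c).

### Infinite VC dimension

Every binary matrix is a table. Lemma 3(a) with $k=n$ and $r=1/4$ gives $T\ge c/(\alpha\epsilon^2)$.

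Conversely, Median Elimination (Even-Dar, Mannor and Mansour, 2006) finds an $\epsilon$-best arm among $k$ arms, with probability at least $19/20$, using $O(k/\epsilon^2)$ independent pulls. Running it on $\lceil3/\alpha\rceil$ sampled arms, with a fresh example for each pull, proves (d). ∎

## Appendix E. Proof of Corollary 12

With probability at least $1-\delta/2$, the best sampled arm has mean at least $\theta_\alpha$.

Run rounds $r=1,\dots,R$, where $R=\lceil\log(2/\epsilon)\rceil$. In round $r$, call Estimate on the surviving arms with accuracy $\epsilon_r=2^{-r}$ and failure probability $\delta/(2R)$. Discard the arms whose estimates are more than $2\epsilon_r$ below the largest. After the last round, return the arm with the largest estimate.

By Lemma 8, all estimates are accurate with probability at least $1-\delta/2$. Suppose that both events hold. Then the best sampled arm is never discarded, and the output is within $2\epsilon_R\le\epsilon$ of it. This proves correctness on every model.

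On the same events, an arm $w_i$ that enters round $r$ satisfies $\theta_\alpha-\mu(w_i)\le8\epsilon_r$. Also $\epsilon_r\ge\epsilon/4$. The sum of $1/\epsilon_r$ over the rounds that this arm enters is therefore at most

$$\frac{16}{\max\{\epsilon,\ \theta_\alpha-\mu(w_i)\}}.$$

By (6) and (8), a round with $k_r$ arms costs at most

$$\operatorname{polylog}\Big(\frac1{\alpha\epsilon\delta}\Big)\cdot\Big(\frac{k_r\sqrt a}{\epsilon_r}+\frac b{\epsilon_r^2}\Big).$$

Summing over the rounds proves the corollary. ∎
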